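# The Resolution Limit for Spectral Troughs

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how narrow a trough at an unknown frequency may be if it is to be detected from $T$ observations of a stationary Gaussian process. The null hypothesis is a class of spectra, increasing with $T$, whose peaks and troughs have algebraic flanks. Under the alternative the spectral measure vanishes, or nearly vanishes, on some interval of length $w$ and is otherwise arbitrary. Let $Tw=\sqrt{32\log T}+c$. For $c>4$ there is a uniformly consistent test, while for $c<4$ no test is asymptotically better than guessing. For narrow rectangular stop bands of growing depth, lying away from the singular frequencies of the background, the minimax error is expressed by the sine-kernel determinant. If they are deep enough, the constant $4$ becomes $8/\pi$. Window estimates with a fixed taper of finite degree and a global bandwidth do not attain this limit. For $Tw=o(\log T/\log\log T)$, a gap in white noise looks no deeper in such an estimate than its random dips.

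**Contents**

1. Introduction
2. The Resolution Limit
3. A Test that Attains the Limit
4. Stop Bands of Finite Depth
5. Window Estimates
6. Concluding Remarks

Appendix

## 1. Introduction

Suppose that $X_0,\dots,X_{T-1}$ is a sample from a real stationary Gaussian process with mean zero. We want to know whether its spectrum has a narrow trough somewhere, such as a notch filter or an absorption line would leave. The customary procedure is to inspect a window estimate

$$f_T(\lambda)=\int_\Pi I_T(\lambda+x)\,NW(Nx)\,dx,\qquad I_T(\lambda)=\frac{\big|\sum_t h(t/T)X_te^{-i\lambda t}\big|^2}{2\pi\sum_t h(t/T)^2},\tag{1.1}$$

where $\Pi=(-\pi,\pi]$, $h$ is a data taper and $W$ is a kernel.

Dahlhaus (1990) showed that without a taper the troughs of the spectrum are filled in, and named this the trough effect. He also proved that a suitable taper and local bandwidth remove the effect, uniformly over a class $\mathscr X_T$ that grows with $T$. The troughs in $\mathscr X_T$ may be as sharp as $1/T$ at the bottom. However, each lies in a valley of the form $|\lambda-\lambda_0|^{2k}$ whose width does not shrink. This leaves a question about resolution in the literal sense. *How narrow can a trough be, flanks included, and still be found by some method?*

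For peaks there is no such limit. A spectral line has width zero, and the test of Fisher (1929) finds it once its power exceeds a multiple of $T^{-1}\log T$. For troughs two answers suggest themselves. If the periodogram ordinates were independent with the true spectrum as their means, a deep trough covering one Fourier frequency would be visible. The estimates (1.1), on the other hand, need a width at least of order $\log T/(T\log\log T)$ (Sect. 5). Neither answer is correct. We prove that the limit is

$$w=\frac{\sqrt{32\log T}+4+o(1)}{T}.\tag{1.2}$$

It is thus determined up to a vanishing fraction of the spacing of the Fourier frequencies. Nothing is assumed about the spectrum outside the trough.

The leading term has a simple explanation. Removing a band of width $w$ from complex white noise multiplies the determinant of the covariance matrix by about $\exp\{-(Tw)^2/32\}$. The evidence for a trough therefore grows with the *square* of its width, and it has to outweigh about $T$ possible locations. The same determinant is the probability that a random unitary $T\times T$ matrix has no eigenvalue in a given arc. This is why $\sqrt{32\log T}/T$ is also the size of the largest gap between such eigenvalues (Ben Arous and Bourgade, 2013). The constant $4$ is harder to obtain, because peaks beside the trough leak into it, and one test has to cope with every arrangement of them.

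We know of no earlier detection bounds for this problem. Rosenblatt (1957) found that prediction errors decay exponentially when the spectrum vanishes on a fixed arc, and Widom (1971) obtained the corresponding determinants. The approximation by independent ordinates is justified for smooth spectra bounded away from zero (Golubev et al., 2010), which excludes our case. Minimax tests for spectral lines were studied by Juditsky and Nemirovski (2015). For independent observations, sharp boundaries for detecting a short interval with changed mean or variance are given by Dümbgen and Spokoiny (2001) and Enikeeva et al. (2018). We borrow from that literature the averaging of likelihood ratios over locations. The asymptotics of the sine-kernel determinant are quoted from Bothner et al. (2015).

In Sect. 2 we state the main theorem, and in Sect. 3 we construct the test. In Sect. 4 we calculate the minimax error for rectangular stop bands and show how depth is traded against width. Section 5 deals with the estimates (1.1). The proofs are collected in the appendix.

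We write $\ell=\log T$ and identify $\Pi$ with the circle. The open arc with centre $\omega$ and length $w$ is $A(\omega,w)$. As in Dahlhaus (1990), $L_T$ is the periodic extension of $\min(T,1/|\lambda|)$. The letter $K$ denotes positive constants that do not depend on $T$ or on the particular process, and inequalities are asserted for large $T$. All processes are stationary and Gaussian with mean zero. We identify them with their spectral measures $F$.

## 2. The Resolution Limit

We first describe the spectra without and with a narrow trough.

**(2.1) Definition.** (i) Fix $C\ge1$. The class $\mathscr G_T$ consists of the processes with a positive, continuously differentiable spectral density $g$ such that

$$|(\log g)'(\lambda)|\le C\max_j L_T(\lambda-\lambda_j)\qquad(\lambda\in\Pi)\tag{2.1}$$

for some set of at most $C$ frequencies $\lambda_j$.

(ii) The class $\mathscr N_T(w)$ consists of all processes with $F\ne0$ such that, for some $\omega\in\Pi$,

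$$F(A(\omega,w))\le e^{-3\sqrt\ell}\,F(A(\omega,\ell/T)).\tag{2.2}$$

We say that they have a *notch* of width $w$.

(iii) For a class $\mathscr A$ of processes let

$$\operatorname{ERR}(\mathscr A)=\inf_\chi\Big\{\sup_{\mathscr G_T}E\chi+\sup_{\mathscr A}E(1-\chi)\Big\},$$

where $\chi$ runs through all tests based on $X_0,\dots,X_{T-1}$.

(2.2) *Remarks.* (i) For large $C$ the class $\mathscr G_T$ contains the Gaussian members of $\mathscr X_T$. This follows from (2.2), (2.3) and (A.7) of Dahlhaus (1990). Peaks and troughs of polynomial size at unknown frequencies are therefore allowed under the null hypothesis.

(ii) The class $\mathscr N_T(w)$ contains every $F\ne0$ that vanishes on an arc of length at least $w$. It may have atoms or a singular part, and its dynamic range is not restricted.

**(2.3) Theorem.** *Let $Tw=\sqrt{32\log T}+c$ with a fixed $c\in\mathbb R$.*

(a) *If $c>4$, then $\operatorname{ERR}(\mathscr N_T(w))\to0$. This is achieved by a test that does not depend on $C$.*

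(b) *If $c<4$, then $\operatorname{ERR}(\mathscr N_T(w))\to1$. This remains true if the null hypothesis is standard white noise and the alternative contains only spectral densities that vanish on an arc of length $w$.*

## 3. A Test that Attains the Limit

### 3.1 Data Tapers

We begin by isolating a narrow band of frequencies. Let $n$ be the smallest odd integer with $n\ge\ell^6$, and put $b=\lceil\ell^3\rceil$ and $q=\lfloor T/(n+2b)\rfloor$. Fix a real even function $\varphi$ with $|\varphi(y)|\le K\exp(-|y|^{1/2})$ whose transform $\hat\varphi(\theta)=\int\varphi(y)e^{i\theta y}dy$ satisfies

$$\hat\varphi(\theta)=1\ \ (|\theta|\le\tfrac\pi2),\qquad\hat\varphi(\theta)=0\ \ (|\theta|\ge\tfrac{3\pi}2),\qquad\sum_k\hat\varphi(\theta+2\pi k)^2=1.\tag{3.1}$$

Meyer's scaling function, built from a cut-off of Gevrey order less than 2, has these properties (cf. Dziubański and Hernández, 1998). Define $Z=Z(\lambda)\in\mathbb C^n$ by

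$$Z_j(\lambda)=q^{-1/2}\sum_{t=0}^{T-1}\varphi(t/q-b-j)\,X_te^{-i\lambda t},\qquad j=0,\dots,n-1.\tag{3.2}$$

These are tapered Fourier transforms of overlapping stretches of the data. In contrast to a segment estimate, the test makes use of their phases.

### 3.2 The Least Favourable Spectrum

Let $e(\theta)=(1,e^{i\theta},\dots,e^{i(n-1)\theta})'$. For a measure $G$ on the circle put $\Gamma(G)=\int e(\theta)e(\theta)^*dG(\theta)$. We write $\Gamma[\rho]$ if $dG=\rho\,d\theta/2\pi$.

Let $\alpha=2s/n$ with $1\le s\le\ell$, and put $\gamma=\cos(\alpha/2)$ and $\sigma=\sin(\alpha/2)$. We parametrize the arc $\Omega=[\alpha,2\pi-\alpha]$ by

$$\cos(\theta/2)=\gamma\cos(\eta/2),\qquad0\le\eta\le2\pi .$$

The uniform distribution of $\eta$ gives the equilibrium measure of $\Omega$. Its density with respect to $d\theta/2\pi$ is

$$\rho_*(\theta)=\frac{\sin(\theta/2)}{\{\sin^2(\theta/2)-\sigma^2\}^{1/2}}\,1_\Omega(\theta).\tag{3.3}$$

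This is white noise in which the power of the band $(-\alpha,\alpha)$ has been moved outside, mainly to the neighbourhood of the edges. Put $\Sigma=\Gamma[\rho_*]$ and $\Delta=-\log\det\Sigma$. Dividing the range of $\eta$ into $n$ equal intervals divides $\Omega$ into *cells* $B_1,\dots,B_n$.

**(3.1) Lemma.**

(a) $\det\Sigma=\frac12\gamma^{n(n-1)}\{(1+\sigma)^n+(1-\sigma)^n\}$. *Hence $\Delta=s^2/2-s+O(1)$.*

(b) $\operatorname{tr}\Sigma=n$, $\operatorname{tr}|\Sigma-I|\le Ks$, $\|\Sigma\|\le Ks^{1/2}$ *and* $\operatorname{tr}(\Sigma-I)^2\le Ks^{3/2}$.

(c) *The function $e(\theta)^*\Sigma^{-1}e(\theta)$ is at most $n+|\sin n\eta/\sin\eta|$ on $\Omega$, and at most $Kne^{2s}$ outside $\Omega$.*

(d) *If $G$ is carried by $\Omega$ and $G(B_j)\le a/n$ for all $j$, then $\Gamma(G)\le Ka\Sigma$.*

(e) *There are subspaces $U_j\subset\mathbb C^n$ of dimension at most $K\log n$ with $\operatorname{dist}(\Sigma^{-1/2}e(\theta),U_j)\le n^{-5}$ for $\theta\in B_j$.*

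(f) *The least eigenvalue of $\Sigma$ lies between $e^{-2s}/(Kn)$ and $Ke^{-s/K}$.*

Part (c) is an approximate form of the optimality condition of Kiefer and Wolfowitz (1960). It says that $\rho_*$ behaves like the probability measure on $\Omega$ with the largest Toeplitz determinant, which is the reason for choosing it. The exact maximizers are studied in design theory (Dette et al., 2002).

### 3.3 The Test

Let $w$ be as in Theorem 2.3 and take

$$\alpha=q\Big(\frac w2-\frac{\pi}{Tn}\Big),\qquad\text{so that}\qquad s=\frac{n\alpha}2=\frac{Tw}4+O(\ell^{-2}).\tag{3.4}$$

Put $r=\lceil s^{0.95}\rceil$. For a set $S$ of $r$ cells let $U_S=\sum_{j\in S}U_j$. Let $P_S$ and $Q_S$ be the orthogonal projections onto $U_S$ and $\Sigma^{1/2}U_S$, and let

$$\Sigma_S=\Sigma^{1/2}(I+n^8P_S)\Sigma^{1/2}.$$

We scan the grid of the $Tn$ frequencies $2\pi k/(Tn)$. The null hypothesis is rejected if at some grid point $\lambda$ either

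$$\|Z\|^2\le\exp(-\ell^{6/5})\,X_0^2,\tag{3.5}$$

or

$$Z^*\Sigma^{-1}Z\le n\|Z\|^2\tag{3.6}$$

holds together with at least one of the following conditions:

(i) $\operatorname{dist}(\lambda,\{0,\pi\})<n^3/T$;

(ii) $Z^*\Sigma_S^{-1}Z\le(1+s^{0.9}/n)\|Z\|^2$ for some $S$;

(iii) $\|Q_SZ\|^2\ge s^{1.04}\|Z\|^2/n$ for some $S$.

Condition (ii) is a scale invariant likelihood ratio test against $\rho_*$ in which $r$ cells may carry arbitrary peaks. If peaks occupy more cells than that, they become visible themselves, and (iii) adds this evidence to the rough evidence (3.6) for the notch. Condition (3.5) covers the case where the whole band is empty.

**(3.2) Theorem.** *If $c>4$, the probability of rejection tends to $0$ uniformly over $\mathscr G_T$ and to $1$ uniformly over $\mathscr N_T(w)$.*

This contains Theorem 2.3(a).

## 4. Stop Bands of Finite Depth

We now suppose that a process from $\mathscr G_T$ has passed through an ideal band-stop filter. Let $0<D\le\infty$ and $\beta=1-e^{-D}$. The class $\mathscr B_T(w,D)$ consists of the densities

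$$f=g\cdot\big(1-\beta\,1_{A(\omega,w)\cup A(-\omega,w)}\big),$$

where $g\in\mathscr G_T$ and $\omega$ has distance at least $T^{-1/2}$ from $0$, from $\pi$ and from the points $\lambda_j$ in (2.1). Both $g$ and $\omega$ are unknown.

Let $\mathcal K_s$ be the operator on $L^2(-1,1)$ with kernel $\sin s(x-y)/\{\pi(x-y)\}$, and put

$$J(s,D)=-\log\det(I-\beta\mathcal K_s).$$

We denote by $m=Tw/2\pi$ the width in Fourier spacings and by $\Phi$ the standard normal distribution function.

**(4.1) Theorem.** *Suppose that $Tw\to\infty$, $Tw=o(\log T)$ and $D/\log\log T\to\infty$. Then*

$$\operatorname{ERR}(\mathscr B_T(w,D))=\Phi\Big(\frac{\log T+m-J(Tw/4,D)}{\sqrt m}\Big)+o(1).$$

The optimal test rejects for small values of $\sum_k\beta\tau_k(1-\beta\tau_k)^{-1}|v_k^*Z|^2/\|Z\|^2$. Here the $v_k$ are the discrete prolate sequences of Slepian (1978) and the $\tau_k$ are their concentrations. The numerator is a multitaper estimate in the sense of Thomson (1982), with extremely unequal weights.

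To make the result explicit, define for $0<a<1$

$$\kappa(a)=\int_a^1\Big(\frac{y^2-a^2}{1-y^2}\Big)^{1/2}dy,\qquad j(a)=\frac{1-a^2}2+\frac{\kappa(a)}\pi\int_{-a}^a\Big(\frac{a^2-y^2}{1-y^2}\Big)^{1/2}dy .$$

Bothner et al. (2015, Corollary 1.13 and Theorem 1.4, with $v=D/2$) give, as $s,D\to\infty$,

$$J(s,D)=s^2/2+O(\log s)\qquad\text{if }D\ge2s,\tag{4.1}$$

$$J(s,D)=j(a)s^2+O(\log s)\qquad\text{if }D=2\kappa(a)s.\tag{4.2}$$

The second relation is uniform as long as $\kappa(a)$ stays away from 1. We call $t_T$ the *critical value* of $Tw$ if, for $Tw=yt_T$, the error tends to 1 when $0<y<1$ and to 0 when $y>1$.

**(4.2) Corollary.** (a) *If $D\ge3\sqrt\ell$ and $Tw=\sqrt{32\ell}+8/\pi+x\ell^{-1/4}$ with fixed $x$, then*

$$\operatorname{ERR}(\mathscr B_T(w,D))\to\Phi(-2^{-9/4}\pi^{1/2}x).$$

(b) *If $D=2\kappa(a)\sqrt{\ell/j(a)}$ with fixed $a\in(0,1)$, the critical value is $4\sqrt{\ell/j(a)}$.*

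(c) *If $D/\log\ell\to\infty$ and $D=o(\sqrt\ell)$, the critical value is $2\pi\ell/D$.*

(4.3) *Remark.* Part (c) is the rule $mD=\log T$ that independent ordinates would suggest. Part (b) covers $D=d\sqrt\ell$ for all $0<d<\sqrt8$. Since $\kappa(a)<\sqrt{1-a^2}$, we have $j(a)<1/2$, so its critical value exceeds $\sqrt{32\ell}$. Thus greater depth helps up to $D=\sqrt{8\log T}$ and, by (4.1), no further. In particular the constant 3 in (2.2) cannot be replaced by one below $\sqrt8$. The difference between $4$ and $8/\pi$ is the resolution that is lost when the spectrum around a deep trough is arranged in the worst way.

## 5. Window Estimates

We return to the estimate (1.1). Let $W\ge0$ be bounded, with compact support and integral 1. Let $h$ be a fixed taper of degree $(k,0)$ in the sense of Dahlhaus (1990, Definition 3.1). Thus $h$ vanishes outside $[0,1)$, its derivatives of order less than $k$ are continuous, and $h^{(k+1)}$ exists and is bounded outside a finite set $\{p_j\}$. The jumps $s_j$ of $h^{(k)}$ at these points are not all zero. Examples are the rectangular taper, the cosine bell and the polynomial tapers.

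**(5.1) Theorem.** *Fix $\omega\in(0,\pi)$ and a closed interval $A\subset(0,\pi)$ of positive length that does not contain $\omega$. Let the spectral density be $0$ on $A(\pm\omega,w)$ and $1/2\pi$ elsewhere, where $Tw=o(\log T/\log\log T)$. Then for every sequence $N=N(T)\to\infty$ and every $\varepsilon>0$,*

$$P\Big\{\min_{\lambda\in A}f_T(\lambda)\le(1+\varepsilon)f_T(\omega)\Big\}\to1 .$$

Whatever the global bandwidth, the estimate is asymptotically as low somewhere in the flat part of the spectrum as at the centre of the gap. By Theorem 2.3 there is a wide range of widths for which such a gap can nevertheless be detected with error tending to zero.

## 6. Concluding Remarks

The trough effect has a part that belongs to the estimate and a part that belongs to the sample. Tapers reduce the first part. The second is described by (1.2), and no method removes it. A background with peaks and troughs as in $\mathscr X_T$ has no influence on this limit. Arbitrary power beside the notch changes it only by a bounded multiple of $1/T$.

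All results are asymptotic and are proved for Gaussian processes only. The exponents in Sect. 3 were chosen to keep the proofs short, and that test is not proposed for moderate sample sizes. We have not treated the case $c=4$ of Theorem 2.3, nor depths $D=O(\log\log T)$ in Theorem 4.1.

## Appendix

A quantity is called *negligible* if it is $O(T^{-p})$ for every $p$. The symbols $O_P$ and $o_P$ are uniform over the processes considered.

### A.1 Gaussian Quadratic Forms

A centred complex Gaussian vector $Y$ is circular if $EYY'=0$. If its covariance is $\Gamma$ and $H$ is Hermitian, then $Y^*HY$ has mean $\operatorname{tr}H\Gamma$ and variance $\operatorname{tr}(H\Gamma)^2$. We denote by $\xi$ a circular vector in $\mathbb C^n$ with covariance $I$.

**(A.1) Lemma.** (a) *Every nonzero centred Gaussian vector satisfies $P(\|Y\|^2\le xE\|Y\|^2)\le2\sqrt x$.*

(b) *For $H>0$ and $x>-n$ we have $P\{\xi^*H^{-1}\xi\le(1+x/n)\|\xi\|^2\}\le e^x\det H$.*

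*Proof.* For (a), apply Markov's inequality and $E\exp(-t\|Y\|^2)\le(1+2tE\|Y\|^2)^{-1/2}$ with $1/t=xE\|Y\|^2$.

The probability in (b) is the fraction of the unit ball that lies in the cone in question. That part of the ball is contained in the ellipsoid $z^*H^{-1}z\le1+x/n$, whose relative volume is $(1+x/n)^n\det H$. ∎

### A.2 Properties of the Vectors $Z(\lambda)$

Let $Z^\circ$ be defined as in (3.2), with the sum taken over all $t\in\mathbb Z$. The additional terms involve $\varphi(y)$ only for $|y|\ge b$. Hence

$$E\|Z-Z^\circ\|^2\le\exp(-\ell^{3/2})F(\Pi).\tag{A.1}$$

By Poisson summation, $\sum_t\varphi(t/q-j)e^{itx}=q\hat\varphi(qx)e^{ijqx}$ for $|x|\le\pi$. Therefore $Z^\circ$ has covariance $\Gamma(G_\lambda)$, where

$$G_\lambda\text{ is the image of }\ q\hat\varphi(q(x-\lambda))^2F(dx)\ \text{ under }\ x\mapsto q(x-\lambda)\bmod2\pi\tag{A.2}$$

and $x$ ranges over the band $|x-\lambda|\le3\pi/(2q)$. If $\operatorname{dist}(\lambda,\{0,\pi\})\ge n^3/T$, this band is disjoint from its mirror image, and $Z^\circ$ is circular.

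For $g\in\mathscr G_T$ we call $\lambda$ *regular* if its distance from $0$, $\pi$ and all $\lambda_j$ is at least $n^3/T$. At most $Kn^4$ grid points are not regular.

**(A.2) Lemma.** *The following hold uniformly over $\mathscr G_T$.*

(a) *If $\lambda$ is regular and the Borel set $B$ is invariant under positive scalars, then $P(Z\in B)\le2P(\xi\in B)$.*

(b) *For every $\lambda$ we have $E\|Z\|^2\ge T^{-K}F(\Pi)$. For every unit vector $v$ and every $\delta>0$,*

$$P(|v^*Z|^2\le\delta\|Z\|^2)\le n^K\delta^{1/3}.$$

*Proof.* Let $g_-$ and $g_+$ be the extreme values of $g$ on the band. By (3.1) and (A.2),

$$2\pi g_-I\le\Gamma(G_\lambda)\le2\pi g_+I.$$

The band has length at most $Kn/T$. Integrating (2.1) gives $g_+/g_-\le n^K$ in all cases, and $g_+/g_-\le1+Kn^{-2}$ for regular $\lambda$. It also gives $F(\Pi)\le T^Kg_-$. The error (A.1) is thus negligible compared with $g_-$.

For regular $\lambda$, a suitable multiple of $Z$, regarded as a vector in $\mathbb R^{2n}$, therefore has a covariance matrix between $1-Kn^{-2}$ and $1$ times that of $\xi$. Its density is at most $(1-Kn^{-2})^{-n}\le2$ times the density of $\xi$. This proves (a).

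For every $\lambda$ we get $E|v^*Z|^2\ge g_-\ge n^{-K}E\|Z\|^2$. Moreover $\|Z\|^2\le\delta^{-1/3}E\|Z\|^2$, except with probability $\delta^{1/3}$. Lemma A.1(a) for $v^*Z$ now yields (b). ∎

### A.3 The Least Favourable Spectrum: Proof of Lemma 3.1

The substitution $\theta\mapsto\eta$ is classical for polynomials on an arc (cf. Widom, 1971). Write $n=2\nu+1$. With $v\in\mathbb C^n$ associate the trigonometric polynomial $p(\theta)=e^{-i\nu\theta}v^*e(\theta)$ of degree at most $\nu$. Then

$$v^*\Sigma v=\|p\|^2:=\frac1{2\pi}\int_0^{2\pi}|p|^2d\eta .$$

The even and odd parts of $p$ are orthogonal in this norm. Since $1+\cos\theta=\gamma^2(1+\cos\eta)$, the even part $p_1$ is a combination of the functions $\cos k\eta$, $0\le k\le\nu$. The odd part has the form $\sin(\theta/2)u(\eta)$, where $u$ is a combination of the functions $\cos(k-\frac12)\eta$, $1\le k\le\nu$. We have

$$\sin^2(\theta/2)=\sigma^2\cos^2(\eta/2)+\sin^2(\eta/2).$$

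Put $p_2(\eta)=\{\sigma\cos(\eta/2)+i\sin(\eta/2)\}u(\eta)$. Then $p_1$ and $p_2$ are trigonometric polynomials in $\eta$ of degree at most $\nu$, and on $\Omega$

$$|p|\le|p_1|+|p_2|,\qquad\|p_1\|^2+\|p_2\|^2=\|p\|^2,\qquad|p_i(-\eta)|=|p_i(\eta)|.\tag{A.3}$$

We also use the large sieve inequality. If the circle is divided into $n$ equal arcs $A_j$ and $R$ is a trigonometric polynomial of degree at most $n$, then

$$\frac1n\sum_j\max_{A_j}|R|^2\le K\int|R|^2.\tag{A.4}$$

It follows by summing $\max_{A_j}|R|^2\le\frac n{2\pi}\int_{A_j}|R|^2+2\int_{A_j}|RR'|$.

(a) The determinant of $\Sigma$ is the Gram determinant of $1$, $\sqrt2\cos k\theta$ and $\sqrt2\sin k\theta$, $1\le k\le\nu$. Up to terms of lower degree,

$$\cos k\theta=\gamma^{2k}\cos k\eta+\cdots,\qquad\sin k\theta=2\sin(\theta/2)\{\gamma^{2k-1}\cos(k-\tfrac12)\eta+\cdots\}.$$

Hence $\det\Sigma=\gamma^{n(n-1)}d_\nu$, where $d_\nu$ is the Gram determinant of the functions $\sqrt2\cos(k-\frac12)\eta$ for the weight

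$$4\sin^2(\theta/2)=2(1+\sigma^2)-2(1-\sigma^2)\cos\eta.$$

This Gram matrix is tridiagonal. Its off-diagonal entries are $-(1-\sigma^2)$. Its first diagonal entry is $1+3\sigma^2$ and the others are $2(1+\sigma^2)$. The recursion for $d_k$ has the characteristic roots $(1\pm\sigma)^2$, and $d_0=1$, $d_1=1+3\sigma^2$. Thus $2d_k=(1+\sigma)^{2k+1}+(1-\sigma)^{2k+1}$. The expansion of $\Delta$ follows from $\alpha/2=s/n$ and $s^2\le n$.

(b) The density $\rho_*$ has mass 1 and is at least 1 on $\Omega$. Therefore $\operatorname{tr}\Sigma=n$ and

$$\operatorname{tr}|\Sigma-I|\le\frac n{2\pi}\int|\rho_*-1|\,d\theta=\frac{4s}\pi.$$

On $(\alpha,\pi]$ we have $\rho_*^2\le1+K\alpha/(\theta-\alpha)$. An arc of length $2\pi/n$ thus has mass at most $Ks^{1/2}/n$, and (A.4) in the variable $\theta$ bounds $\|\Sigma\|$. The last assertion follows from the preceding two.

(c) The function in question is the supremum of $|p(\theta)|^2/\|p\|^2$. The evaluations at $\eta$ and $-\eta$ on polynomials of degree $\nu$ have a Gram matrix with diagonal entries $n$ and off-diagonal entries $\sin n\eta/\sin\eta$. By the symmetry in (A.3),

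$$2|p_i(\eta)|^2\le(n+|\sin n\eta/\sin\eta|)\,\|p_i\|^2 .$$

Together with $|p|^2\le2|p_1|^2+2|p_2|^2$ this gives the bound on $\Omega$.

For $|\theta|<\alpha$ we have $\eta=iy$ with $0\le y\le2\tan(\alpha/2)$, so that $\nu y\le s+1$. The square of the odd part is $p_2(iy)p_2(-iy)$, and $|p_i(\pm iy)|\le n^{1/2}e^{\nu y}\|p\|$. This gives the second bound.

(d) Apply (A.4) in the variable $\eta$ to $p_1$ and $p_2$, and use (A.3).

(e) Let $k=\lceil\log n\rceil$. Suppose that the derivatives of $p_1$ and $p_2$ of order less than $k$ vanish at the midpoint of the $\eta$-interval of $B_j$. Since $|p_i^{(k)}|\le n^{1/2}\nu^k\|p\|$, Taylor's formula gives on $B_j$

$$|p|\le2n^{1/2}\frac{(\pi/2)^k}{k!}\|p\|\le n^{-5}\|p\|.$$

The condition defines a subspace of codimension at most $2k$ for the vector $z=\Sigma^{1/2}v$. Let $U_j$ be its orthogonal complement. The assertion follows because $|p(\theta)|=|z^*\Sigma^{-1/2}e(\theta)|$ and $\|p\|=\|z\|$.

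(f) Integrating (c) over $\theta$ gives $\operatorname{tr}\Sigma^{-1}\le Kne^{2s}$, and hence the lower bound. For the upper bound we use

$$-\log\mu\le(1-\mu)\{1+\log(1/\delta)\}\qquad(0<\delta\le\mu\le1).\tag{A.5}$$

If $\mu_1$ is the least eigenvalue, (A.5) and (b) give $\Delta\le Ks\{1+\log(1/\mu_1)\}$. Now apply (a). ∎

### A.4 The Test: Proof of Theorem 3.2

Here $s\sim\sqrt{2\ell}$ and $\log n\le K\log s$. By (3.4) and Lemma 3.1(a),

$$\Delta=\tfrac12(s-1)^2+O(1)=\ell+\{c/4-1+o(1)\}s.\tag{A.6}$$

Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_k$.

*The null hypothesis.* With probability tending to one, $X_0^2\le TF(\Pi)$. By Lemmas A.1(a) and A.2(b), the probability that this inequality and (3.5) both hold at a given $\lambda$ is negligible. So (3.5) may be disregarded.

Condition (3.6) implies $|v_1^*Z|^2\le n\mu_1\|Z\|^2$. By Lemmas A.2(b) and 3.1(f), the grid points that are not regular contribute at most $n^Ke^{-s/K}=o(1)$ in total.

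At a regular point (i) does not hold, and we may replace $Z$ by $\xi$ at the cost of a factor 2. Fix $S$. Since $\det\Sigma_S\le\exp(-\Delta+Kr\log^2n)$, Lemma A.1(b) bounds the probability of (ii) by

$$\exp(-\Delta+s^{0.9}+Kr\log^2n).\tag{A.7}$$

Next consider (3.6) together with (iii). Except with probability $2e^{-n/K}$ we have $n/2\le\|\xi\|^2\le2n$. Let $d$ be the number of eigenvalues $\mu_k\le n^{-2}$, and let $\xi_0$ be the projection of $\xi$ onto the span of $v_1,\dots,v_d$. By Lemma 3.1(b) and (A.5),

$$d\le Ks,\qquad\prod_{k\le d}\mu_k\le\exp(-\Delta+Ks\log n).$$

Condition (3.6) gives $\sum_k|v_k^*\xi|^2/\mu_k\le2n^2$, and in particular $\|\xi_0\|^2\le2$. Together with (iii) it therefore implies the two events

$$|v_k^*\xi|^2\le2n^2\mu_k\quad(k\le d),\qquad\qquad\|Q_S(\xi-\xi_0)\|^2\ge s^{1.04}/4 .$$

They are independent. The first has probability at most $\prod_{k\le d}2n^2\mu_k\le\exp(-\Delta+Ks\log n)$. The second has probability at most $2^{\dim U_S}\exp(-s^{1.04}/8)$, because $E\exp(\frac12\|Q_S(\xi-\xi_0)\|^2)\le2^{\dim U_S}$. The product of these bounds is less than $e^{-\Delta}$.

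There are at most $n^r$ sets $S$. With (A.7) we conclude that the regular points contribute at most $Tn\exp(-\Delta+s^{0.96})$ in total. By (A.6) this tends to zero for $c>4$.

*The alternative.* Let $F$ satisfy (2.2), let $\lambda$ be a grid point nearest to $\omega$, and put $G=G_\lambda$. If $G(\Pi)\le\exp(-\ell^{5/4})F(\Pi)$, then (A.1) gives $E\|Z\|^2\le3n\exp(-\ell^{5/4})F(\Pi)$. In this case (3.5) holds with probability tending to one.

Otherwise rescale the process so that $G(\Pi)=1$. The error (A.1) is then negligible, and all matrices in (3.6), (ii) and (iii) have norm at most $T$. Replacing $Z$ by $Z^\circ$ changes each quadratic form by $o_P(1)$, which does not affect the inequalities below. We make this replacement.

The arc $|x-\lambda|<\alpha/q$ lies in $A(\omega,w)$, and $\hat\varphi(q(x-\lambda))=1$ on $A(\omega,\ell/T)$. Hence (2.2) and (A.2) give $G(\Omega^c)\le e^{-3\sqrt\ell}$. Since $2s\sim\sqrt{8\ell}$ and $\sqrt8<3$, Lemma 3.1(c) yields

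$$\int_{\Omega^c}e^*\Sigma^{-1}e\,dG\le n^{-10},\qquad EZ^*\Sigma^{-1}Z\le2n+1 .\tag{A.8}$$

Furthermore $E\|Z\|^2=n$. By Markov's inequality and Lemma A.1(a), both $\|Z\|^2/n$ and its reciprocal are $O_P(1)$. Thus (3.6) holds with probability tending to one. If (i) holds, we are done. If not, $Z$ is circular. Call a cell *heavy* if $G(B_j)>s^{0.1}/n$.

Suppose first that there are at least $r$ heavy cells, and let $S$ consist of $r$ of them. By Lemma 3.1(b) and (e), $\|Q_Se(\theta)\|^2\ge n-1$ on these cells. Hence $E\|Q_SZ\|^2\ge s^{1.05}/2$, and Lemma A.1(a) shows that (iii) holds with probability tending to one.

Suppose now that there are fewer than $r$ heavy cells, and let $S$ contain all of them. By the spectral representation, $Z=Z_1+Z_2$ with independent circular terms. Here $Z_1$ comes from the cells outside $S$, and $Z_2$ comes from the cells in $S$ and from $\Omega^c$. By Lemma 3.1(d), the covariance of $Z_1$ satisfies $\Gamma_1\le Ks^{0.1}\Sigma$.

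On the cells in $S$, Lemma 3.1(c) and (e) give $e^*\Sigma_S^{-1}e\le n^{-10}+2n^{-7}$. With (A.8) and $\Sigma_S^{-1}\le\Sigma^{-1}$ we obtain $EZ_2^*\Sigma_S^{-1}Z_2\le n^{-6}$. The triangle inequality then gives

$$Z^*\Sigma_S^{-1}Z\le Z_1^*\Sigma^{-1}Z_1+o_P(1).\tag{A.9}$$

Let $u=Z_2/\|Z_2\|$, with $u=0$ if $Z_2=0$. This vector is independent of $Z_1$, and $\|\Gamma_1\|\le Ks^{0.6}$. Projecting $Z$ onto the orthogonal complement of $u$, we get

$$\|Z\|^2\ge\|Z_1\|^2-|u^*Z_1|^2=\|Z_1\|^2-O_P(s^{0.6}).\tag{A.10}$$

By Lemma 3.1(c), the mean of $Z_1^*(\Sigma^{-1}-I)Z_1$ is at most

$$\frac{s^{0.1}}n\sum_j\sup_{B_j}\Big|\frac{\sin n\eta}{\sin\eta}\Big|\le Ks^{0.1}\log n .$$

Its variance is at most

$$\|\Sigma^{-1/2}\Gamma_1\Sigma^{-1/2}\|^2\operatorname{tr}(I-\Sigma)^2\le Ks^{1.7}.$$

Together with (A.9) and (A.10) this shows that $Z^*\Sigma_S^{-1}Z-\|Z\|^2\le O_P(s^{0.85})$. Hence (ii) holds with probability tending to one. ∎

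### A.5 The Lower Bound: Proof of Theorem 2.3(b)

Let $\psi(y)=\frac12\varphi(y/2)$. Then $\hat\psi(\theta)=\hat\varphi(2\theta)$ equals 1 for $|\theta|\le\pi/4$ and vanishes for $|\theta|\ge3\pi/4$. Poisson summation gives

$$\sum_je^{ij\theta}\psi(y-j)=\hat\psi(\theta)e^{i\theta y}\qquad(|\theta|\le\pi,\ y\in\mathbb R).\tag{A.11}$$

Put $q_1=\lceil T/(n-2b)\rceil$, and let $\omega_1,\dots,\omega_M$ be the multiples of $2\pi/q_1$ in $[\pi/4,3\pi/4]$. Then $\log M=\ell-O(\log n)$.

**(A.3) Lemma.** *Let $\rho\ge0$ satisfy $\int_\Pi\rho\le2\pi$. Suppose that the eigenvalues $\mu_k$ of $\Gamma=\Gamma[\rho]$ are at least $1/T$. Define even spectral densities $f_1,\dots,f_M$ by*

$$2\pi f_k(x)=1+\hat\psi(\theta)^2\{\rho(\theta)-1\},\qquad\theta=q_1(x-\omega_k),\quad0\le x\le\pi.$$

*For any test of standard white noise against $f_1,\dots,f_M$, the level plus the maximal error of the second kind is at least*

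$$P\Big\{-\log\det\Gamma+\sum_{k=1}^n(\mu_k-1)\epsilon_k\le\log(M/n)\Big\}-o(1),\tag{A.12}$$

*where the $\epsilon_k$ are independent standard exponential variables.*

*Proof.* Let $(\zeta_j^{(k)})_{j\in\mathbb Z}$, $1\le k\le M$, be independent stationary circular Gaussian sequences. Let $Y_t$ be a real Gaussian process, independent of them, with spectral density $\{1-\sum_k\hat\psi(q_1(|x|-\omega_k))^2\}/2\pi$. Put

$$X_t=Y_t+2q_1^{-1/2}\operatorname{Re}\sum_{k=1}^M\sum_{j\in\mathbb Z}\zeta_j^{(k)}\psi(t/q_1+b-j)e^{i\omega_kt}.$$

By (A.11), $X$ is standard white noise if all the sequences are standard white noise. It has the density $f_k$ if the $k$-th sequence has spectral density $\rho/2\pi$ and the others are white.

In the latter case replace the $\zeta_j^{(k)}$ with $j\notin\{0,\dots,n-1\}$ by new independent standard variables. For $0\le t<T$ their coefficients involve $\psi(y)$ only for $|y|\ge b$. The covariance matrix of the sample therefore changes by a negligible amount. After the replacement, the covariance of all the inputs is at least $1/T$ times its value in the white case, so the sample has covariance at least $I/T$. The two Gaussian laws of the sample thus have total variation distance $o(1)$.

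The modified sample is obtained from $M$ independent vectors in $\mathbb C^n$ by a randomization that is the same under all hypotheses. Either all these vectors are distributed as $\xi$, or one of them has covariance $\Gamma$. Let $\Lambda_k$ be the likelihood ratio of the $k$-th vector. The sum of the errors in this problem is at least $E_0\min(1,M^{-1}\sum_k\Lambda_k)$.

Replace $\Lambda_k$ by $\Lambda_k1\{\Lambda_k\le M/n\}$. The average then has mean $p=P_1(\Lambda_1\le M/n)$ and variance at most $1/n$. The sum of the errors is therefore at least $p-n^{-1/2}$. Diagonalizing $\Gamma$ shows that $p$ is the probability in (A.12). ∎

*Proof of Theorem 2.3(b).* Take $\rho=\rho_*$ with $\alpha=q_1w/2$. Then $f_k$ vanishes on $A(\omega_k,w)$. Again $s=Tw/4+O(\ell^{-2})$, so (A.6) holds, and Lemma 3.1(f) gives the condition on the eigenvalues. By Lemma 3.1(b), the random variable in (A.12) equals $\Delta+O_P(s^{3/4})$. For $c<4$ it lies below $\log(M/n)=\ell-O(\log s)$ with probability tending to one. ∎

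### A.6 Stop Bands: Proof of Theorem 4.1

Let $R=\Gamma[1_{(-\alpha,\alpha)}]$ and $\Gamma=I-\beta R$. Let $\mu_1\le\dots\le\mu_n$ now be the eigenvalues of $\Gamma$, and put $J_n=-\log\det\Gamma$.

**(A.4) Lemma.** *Under the assumptions of Theorem 4.1, let $s=n\alpha/2=Tw/4+O(\ell^{-2})$. Then:*

(a) $J_n=J(Tw/4,D)+o(1)$;

(b) $1/T\le\mu_1\le e^{-D}+Ke^{-s/K}$;

(c) *for $V=\sum_k(1-\mu_k)\epsilon_k$, the variable $(V-m)/\sqrt m$ is asymptotically standard normal.*

*Proof.* For $u\in L^2(-\alpha,\alpha)$ put $\tilde u(y)=(2\pi)^{-1/2}\int u(\theta)e^{iy\theta}d\theta$. Then $\|u\|^2=\int|\tilde u|^2=\sum_k|\tilde u(k)|^2$. With $n=2\nu+1$, define operators by

$$\langle\mathcal Ru,u\rangle=\sum_{|k|\le\nu}|\tilde u(k)|^2,\qquad\langle\mathcal S_au,u\rangle=\int_{-a}^a|\tilde u(y)|^2dy .$$

The operator $\mathcal R$ has the same nonzero eigenvalues as $R$, and $\mathcal S_a$ is unitarily equivalent to $\mathcal K_{a\alpha}$. Moreover $\mathcal S_{n/2}$ is the average over $|y|\le1/2$ of the conjugates of $\mathcal R$ under multiplication by $e^{iy\theta}$. The concavity of $\log\det$ gives $J(s,D)\le J_n$.

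By (A.11), $\tilde u(y)=\sum_k\tilde u(k)\psi(y-k)$. The map $(c_k)\mapsto\sum_kc_k\psi(\cdot-k)$ is a contraction from square summable sequences to $L^2(\mathbb R)$. The terms with $|k|\le\nu$ are negligible on $|y|>n/2+b$. Hence

$$I-\mathcal S_{n/2+b}\le I-\mathcal R+\delta I$$

with a negligible $\delta$. Thus $\mu_k\ge\mu_k'-\delta$, where the $\mu_k'$ are the increasingly ordered eigenvalues of $I-\beta\mathcal K_{s'}$ and $s'=s(1+2b/n)$.

It is known that $1-\|\mathcal K_s\|\sim4\sqrt{\pi s}\,e^{-2s}$ (Fuchs, 1964; cf. Bothner et al., 2015, (1.10)). Since $s=o(\ell)$, we obtain $\mu_k'\ge T^{-1/2}$. This gives the lower bound in (b), and also $J_n\le J(s',D)+o(1)$.

The logarithm of a Toeplitz determinant is concave in its order, because its increments are logarithms of prediction variances. Passing to the sine-kernel limit, we see that $J(\cdot,D)$ is convex. It is increasing and vanishes at 0, and $J(s,D)\le J(s,\infty)\le s^2$ for large $s$ by (4.1). Its slope at $s$ is therefore at most $J(2s,D)/s\le4s$. Both $s$ and $s'$ are within $O(\ell^{-2})$ of $Tw/4$, and (a) follows.

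Since $\rho_*\ge1_\Omega$, we have $\Gamma\le e^{-D}I+\Sigma$. Lemma 3.1(f) completes the proof of (b).

Finally, $\operatorname{tr}R=2s/\pi$. Using $|e(\theta)^*e(\theta')|\le\pi L_n(\theta-\theta')$, we get

$$\operatorname{tr}(R-R^2)=\frac1{4\pi^2}\int_{-\alpha}^\alpha\int_\Omega|e(\theta)^*e(\theta')|^2d\theta'\,d\theta\le K\log s .$$

Since $me^{-D}\to0$, the variable $V$ has mean $m+o(1)$ and variance $m\{1+o(1)\}$. Its weights lie in $[0,1]$, so Lyapunov's theorem gives (c). ∎

*Proof of Theorem 4.1.* Write $J=J(Tw/4,D)$. Apply Lemma A.3 with $\rho=1-\beta1_{(-\alpha,\alpha)}$ and $\alpha=q_1w/2$. The $f_k$ belong to $\mathscr B_T(w,D)$, so

$$\operatorname{ERR}(\mathscr B_T(w,D))\ge P\{V\ge J-\ell+O(\log n)\}-o(1).\tag{A.13}$$

If $m<\ell^{1/4}$, then $J=o(\ell)$, and both sides of the asserted formula tend to 1. By passing to subsequences we may thus assume $m\ge\ell^{1/4}$. Then $\log n=o(\sqrt m)$, and (A.13) with Lemma A.4(c) gives the required lower bound.

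For the upper bound take $\alpha$ as in (3.4) and put $x=J_n-\ell-2\log n$, so that $|x|\le K\ell^2$. Reject if at some grid point

$$Z^*(\Gamma^{-1}-I)Z\le x\|Z\|^2/n .\tag{A.14}$$

Under $\mathscr G_T$, Lemmas A.1(b) and A.2(a) bound the contribution of the regular points by $2Tne^{x-J_n}=2/n$. At the other points we use that (A.14) implies $|v^*Z|^2\le2\mu_1\|Z\|^2$, where $v$ is a unit eigenvector for $\mu_1$. By Lemmas A.2(b) and A.4(b), these points contribute at most $n^K\mu_1^{1/3}=o(1)$.

Under $\mathscr B_T(w,D)$, a grid point nearest to $\omega$ is regular for $g$. Rescale so that $2\pi g_+=1$, in the notation of Lemma A.2. Since $\|\Gamma^{-1}\|\le T$, we may again replace $Z$ by $Z^\circ$. By (A.2), its covariance is at most $\Gamma$ and has trace $n-O(m)$. As $\Gamma^{-1}-I\ge0$, the left side of (A.14) is stochastically at most $V$. Also $\|Z\|^2/n=1+O_P(\ell^{-3})$, so the right side is $x+o_P(1)$. The error of the second kind is therefore at most $\Phi((m-x)/\sqrt m)+o(1)$, as required. ∎

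*Proof of Corollary 4.2.* Put $s=Tw/4$, so that $m=2s/\pi$. In (a), relation (4.1) gives

$$J-m-\ell=\tfrac12(s-2/\pi)^2-\ell+O(\log\ell)=2^{-3/2}x\ell^{1/4}+O(\log\ell),$$

while $\sqrt m\sim2^{3/4}\pi^{-1/2}\ell^{1/4}$.

In (b), relation (4.2) gives $J\sim\ell$ at the stated value of $Tw$. The same holds in (c), because $j(a)\sim4\kappa(a)/\pi$ as $a\to1$, which means $J\sim mD$. By convexity, $J(ys,D)\le yJ(s,D)$ for $y<1$, and the reverse inequality holds for $y>1$. Since $m=o(\ell)$, Theorem 4.1 gives both assertions. ∎

### A.7 Window Estimates: Proof of Theorem 5.1

Let $\Psi_T(x)=|\sum_th(t/T)e^{-ixt}|^2/\{2\pi\sum_th(t/T)^2\}$. This is a probability density, and $\Psi_T\le KL_T^2/T$ because $h$ has bounded variation. If $f$ is the spectral density, then

$$Ef_T(\lambda)=\iint f(\lambda+x+y)\,NW(Nx)\,\Psi_T(y)\,dx\,dy .\tag{A.15}$$

The estimate $f_T(\lambda)$ is a nonnegative quadratic form in the data, with trace $1/2\pi$ and norm at most $KN/T$. The covariance matrix of the data is at most $I$. Put $B=T/N$. By passing to subsequences, it suffices to treat two cases.

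*Case 1: $B/(Tw+1)\to\infty$.* For every $\lambda$ we have $|Ef_T(\lambda)-1/2\pi|\le KNw\to0$ and $\operatorname{var}f_T(\lambda)\le KN/T\to0$. Thus $f_T$ tends to $1/2\pi$ in probability, both at $\omega$ and at any fixed point of $A$. The assertion follows.

*Case 2: $B=O(Tw+1)$.* Here $B=o(\ell/\log\ell)$. Partial integration and the Riemann–Lebesgue lemma give, uniformly for $\ell\le y\le2\ell$,

$$\frac1T\sum_th(t/T)e^{-iyt/T}=(iy)^{-k-1}\Big\{\sum_js_je^{-ip_jy}+o(1)\Big\}.$$

The mean square of the last sum over $[\ell,2\ell]$ tends to $\sum_js_j^2>0$. Hence (A.15) yields

$$Ef_T(\omega)\ge\frac1{2\pi}\int_{\ell/T}^{2\ell/T}\Psi_T(y)\,dy\ge\ell^{-2k-1}/K.$$

By Lemma A.1(a), $f_T(\omega)\ge\delta:=\ell^{-2k-2}$ with probability tending to one. It remains to show that $\min_Af_T\le\delta$ with probability tending to one.

Choose at least $T^{1/2}/K$ disjoint arcs of length $T^{-1/2}$ in $A$, with centres $x_i$. Let $X^{(i)}$ be the spectral component of $X$ on the $i$-th arc and its mirror image. These components are independent. Write $|X|_i=f_T(x_i)^{1/2}$, which is a seminorm in the data. By (A.15), $E|X-X^{(i)}|_i^2\le KT^{-1/2}$. Gaussian tail bounds then give $\max_i|X-X^{(i)}|_i\le T^{-1/5}$ with probability tending to one.

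Consider the data vectors $z$ with

$$\sum_th(t/T)\,z_t\,e^{-ix_it}\,t^j=0\qquad(0\le j<d).$$

They form a subspace of real codimension at most $2d$. On this subspace the factor $e^{-ixt}$ in $I_T(x_i+x)$ may be replaced by its Taylor remainder, which is at most $(KB)^d/d!$ on the support of the kernel. Take for $d$ a sufficiently large multiple of $\lceil B+\log\ell\rceil$. The eigenvalues of the form $|\cdot|_i^2$ after the $2d$ largest then have sum at most $\delta/16$. All its eigenvalues are at most 1, and $X^{(i)}$ has covariance at most $I$. Therefore

$$P(|X^{(i)}|_i^2\le\delta/4)\ge\tfrac12P(\chi^2_{2d}\le\delta/8)\ge\exp(-Kd\log\ell)=T^{-o(1)}.$$

By independence, one of these events occurs with probability tending to one. For that $i$ we have $f_T(x_i)\le(\sqrt\delta/2+T^{-1/5})^2\le\delta$. ∎
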